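\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Maximum principle for infinite horizon stochastic difference equations driven by fractional noises under exponential and factorial discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite horizon recursive control problem is studied for stochastic difference equations driven by a scalar fractional noise with Hurst parameter $H$. The coefficients are $C^1$ and Lipschitz, and the control domain is convex. Han and Li obtained a stochastic maximum principle under the discount $e^{-\lambda n^\gamma}$, $\gamma>1$. For $H\le 1/2$, we prove it under the ordinary discount $e^{-\lambda n}$ when $\lambda$ exceeds an explicit bound. For $H>1/2$, we prove it under the discount $e^{-\lambda n}(n!)^{-(H-1/2)}$ when $\lambda>\lambda_c$, where $\lambda_c$ is given by a variational formula in terms of $H$ and the Lipschitz constants. For $H>1/2$, a counterexample shows that the principle can fail for every $\lambda<\lambda_c$, and under exponential discounts of arbitrarily large rate. An investment problem is solved as an application.
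\end{abstract}

\section{Introduction}
Backward stochastic differential equations entered control theory as adjoint equations in the work of Bismut \cite{Bi}, and their nonlinear theory is due to Pardoux and Peng \cite{PP}. In discrete time the same role is played by backward stochastic difference equations (BS$\Delta$Es, in short). Ji and Zhang \cite{JZ} treated BS$\Delta$Es and recursive control problems on an infinite horizon. Chen and Zhang \cite{CZ} recently extended the theory to fully coupled systems and gave an explicit sufficient discount rate.

The stochastic maximum principle (SMP, in short) was proved for general diffusions by Peng \cite{Pe}, and for stochastic difference equations (S$\Delta$Es, in short) with multiplicative noise by Lin and Zhang \cite{LZ}. The infinite horizon versions in \cite{JZ,CZ} use the discount $e^{-\lambda n}$, and their noise is a martingale difference sequence.

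For fractional noises, Han and Li \cite{HL1} obtained the discrete-time SMP on a finite horizon. It has since been extended, still on a finite horizon, to recursive games \cite{HLW} and to mean-field problems \cite{MF}. The closest work to ours is Han and Li \cite{HL2}, which to our knowledge is the only infinite horizon result of this kind. Their estimates do not cover exponential discounts, and their SMP is proved for the discount $e^{-\lambda n^\gamma}$ with $\gamma>1$.

In this paper, we ask how much discounting the fractional noise really requires. We take the problem of \cite{HL2} with an arbitrary discount sequence $D_n>0$, $D_0=1$. The state equation is
\begin{equation}\label{state}
X_{n+1}=X_n+b(n,X_n,u_n)+\sigma(n,X_n,u_n)\xi_n,\qquad X_0=x_0,
\end{equation}
where $\xi$ is a scalar fractional noise with innovations $\eta$. The cost is $J(u)=\E Y_0$, where
\begin{equation}\label{cost}
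D_n(Y_n+Z_n\eta_n+\Delta N_n)=D_{n+1}\big(Y_{n+1}+f(n+1,X_{n+1},Y_{n+1},Z_{n+1},u_{n+1})\big)
\end{equation}
and $\Delta N_n$ is a martingale difference orthogonal to $\eta_n$. The control domain is convex, and the coefficients are $C^1$ and Lipschitz. Only four of their bounds affect the discount:
\[
|I+b_x|\le a,\qquad |\sigma_x|\le L,\qquad |1+f_y|\le\mu,\qquad |f_z|\le\nu .
\]
The constants $a\ge1$, $L>0$, $\mu>0$, $\nu\ge0$ are fixed throughout. Put
\[
h=\big(H-\tfrac12\big)^+,\qquad \lambda(D)=\liminf_{n\to\infty}\Big(-\frac1n\log\big((n!)^hD_n\big)\Big),
\]
so that $\lambda(D)=\lambda$ for $D_n=e^{-\lambda n}(n!)^{-h}$. Theorems \ref{SMP} and \ref{sharp} give the following.
\begin{enumerate}
\item[(i)] If $H\le\frac12$, the SMP holds whenever $\lambda(D)>\lambda_+$, with $\lambda_+$ given by \eqref{lplus}. Thus an exponential discount is enough.
\item[(ii)] If $H>\frac12$, the SMP holds whenever $\lambda(D)>\lambda_c$, with $\lambda_c$ given by \eqref{lc}.
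\item[(iii)] Let $H>\frac12$ and $\lambda(D)<\lambda_c$, and suppose $\sum_nD_n(\E|\mu+\nu\eta_0|)^n<\infty$, so that bounded running costs make sense. Then there is a problem with the same four constants and an optimal control for which no adjoint process satisfies the SMP, whatever terminal condition is used.
\end{enumerate}
The discount of \cite{HL2} has $\lambda(D)=+\infty$, so its SMP is contained in (i) and (ii); see Remark \ref{compare}. For $H>\frac12$ every exponential discount has $\lambda(D)=-\infty$. Hence a large exponential rate guarantees the SMP if and only if $H\le\frac12$. For $H>\frac12$ and $\nu=0$, we also show that the SMP can fail under the borderline discount $e^{-\lambda_cn}(n!)^{-h}$. We do not settle the borderline case for $\nu>0$, and we do not claim that $\lambda_+$ is optimal.

The proof has two main difficulties.
\begin{itemize}
\item The state and the noise are dependent. In \cite{HL2} this is handled by H\"older's inequality at every step, which costs a power of $n$ each time. We estimate the whole product $\prod_{j<n}(a+L|\xi_j|)$ at once. For $H>\frac12$ the noise can stay at height $n^h$ for $n$ steps with probability $e^{-O(n)}$, and this produces the factor $(n!)^h$.
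\item The recursive cost contributes a second product, whose factors $1+f_y+f_z\eta_n$ have adapted coefficients and may change sign. Separating the two products would lose the exact rate. We therefore solve the BS$\Delta$Es in a norm built from the second product, and find the joint growth rate from a convex minimization problem which gives matching upper and lower bounds.
\end{itemize}

Section 2 contains the estimates for S$\Delta$Es and the solvability of BS$\Delta$Es. In Section 3 the joint growth rate is computed. In Section 4 we prove the SMP and a verification theorem, and give the counterexample. Section 5 treats an investment problem.

\section{Infinite horizon S$\Delta$Es and BS$\Delta$Es}
Let $B^H$ be a one-dimensional fractional Brownian motion, $H\in(0,1)$, independent of a $\sigma$-algebra $\F_0$. Put $\xi_n=B^H(n+1)-B^H(n)$, $\F_n=\F_0\vee\sigma(\xi_0,\dots,\xi_{n-1})$ and $\E_n=\E[\,\cdot\,|\F_n]$. The covariance is
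\[
\rho(i)=\E[\xi_n\xi_{n+i}]=\tfrac12\big(|i+1|^{2H}-2|i|^{2H}+|i-1|^{2H}\big).
\]
As in \cite{HL1}, Gram--Schmidt orthogonalization gives
\[
\xi_n=\sum_{i=0}^n\beta(n,i)\eta_i=\hat\xi_n+\beta_n\eta_n,\qquad \hat\xi_n=\E_n\xi_n,\quad\beta_n=\beta(n,n)>0,
\]
where $\eta_n$ is standard Gaussian, $\F_{n+1}$-measurable and independent of $\F_n$. We set $\beta(n,i)=0$ for $i>n$. Matrices carry the operator norm, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. The letters $c,C$ denote positive constants independent of $n$.

We use Gaussian concentration \cite[Theorems 5.5 and 5.6]{BLM}: if $\Psi$ is a $v$-Lipschitz function of a standard Gaussian vector, then for $t\ge0$
\begin{equation}\label{conc}
\E e^{t\Psi}\le e^{t\E\Psi+t^2v^2/2},\qquad P(\Psi>\E\Psi+t)\le e^{-t^2/(2v^2)}.
\end{equation}
For a maximum of linear forms, $v^2$ can be taken to be their largest variance.

Denote by $\mathcal K$ the set of processes
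\[
K_n=\prod_{i=1}^{n-1}(\mu_i+\nu_i\eta_i),\quad n\ge1,
\]
where $\mu_i,\nu_i$ are $\F_i$-measurable, $|\mu_i|\le\mu$ and $|\nu_i|\le\nu$. For $n\ge1$ and $\F_n$-measurable $\zeta$, define
\[
\|\zeta\|_{(n)}=\sup_{K\in\mathcal K}\E|K_n\zeta| .
\]
This norm dominates $\mu^{n-1}\|\zeta\|_1$, and by Fatou's lemma the variables of finite norm form a Banach space. The discount will be compared with the sequence
\[
M_n=\|\Pi_n\|_{(n)},\qquad \Pi_n=\prod_{j=0}^{n-1}(a+L|\xi_j|).
\]

\begin{proposition}\label{rough}
For every $r\ge1$ there is $C$ such that $\|\Pi_n\|_r\le C^n(n!)^h$ and $\|K_n\|_r\le C^n$ for all $K\in\mathcal K$. If $H\le\frac12$, then $M_n\le Ce^{\lambda_+n}$, where
\begin{equation}\label{lplus}
\lambda_+=\log\Big((a+L)\sqrt{\mu^2+\nu^2}\Big)+\frac{2L^2}{(a+L)^2}.
\end{equation}
\end{proposition}
\begin{proof}
If $H\ge\frac12$, then $\rho\ge0$ and $\sum_{i,j<n}\rho(i-j)=n^{2H}$. If $H<\frac12$, then $\rho(i)<0$ for $i\neq0$ and $\sum_{i\in\mathbb Z}\rho(i)=0$, so $\sum_i|\rho(i)|=2$. In both cases every sum $\sum_{j<n}\pm\xi_j$ has variance at most $2n^{1+2h}$. By \eqref{conc},
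\begin{equation}\label{expS}
\E\exp\Big(t\sum_{j<n}|\xi_j|\Big)\le\exp\big(tn+t^2n^{1+2h}\big),\qquad t\ge0.
\end{equation}
The bound for $\Pi_n$ follows from $a+L|x|\le(a+L)n^he^{n^{-h}|x|}$, from \eqref{expS} with $t=rn^{-h}$, and from $n^n\le e^nn!$. The bound for $K_n$ follows from $|K_n|\le\prod_{i=1}^{n-1}(\mu+\nu|\eta_i|)$.

Let $H\le\frac12$ and $\tau=L/(a+L)$. Since $a+L|x|\le(a+L)e^{\tau(|x|-1)}$, \eqref{expS} gives $\|\Pi_n\|_2\le(a+L)^ne^{2\tau^2n}$. Successive conditioning gives $\E K_n^2\le(\mu^2+\nu^2)^{n-1}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $H\le\frac12$, an exponential bound for $\|\Pi_n\|_r$ also follows from the decoupling inequality of Klein, Landau and Shucker \cite{KLS}.

We now consider \eqref{state} with an $\F_0$-measurable $x_0$, under the following assumption.
\begin{enumerate}
\item[(H2.1)] The maps $b(n,\cdot),\sigma(n,\cdot):\R^d\times\R^{d'}\to\R^d$ are $\F_n$-measurable and $C^1$. Moreover $|I+b_x|\le a$, $|\sigma_x|\le L$, and $b_u,\sigma_u$ are uniformly bounded.
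\end{enumerate}

\begin{proposition}\label{forward}
Under (H2.1), every adapted $u$ determines a unique adapted solution $X$ of \eqref{state}. If $X'$ corresponds to $u'$, then
\begin{align}
|X_n-X_n'|&\le C\Pi_n\sum_{m<n}|u_m-u'_m|,\label{dX}\\
|X_n|&\le C\Pi_n\Big(|x_0|+\sum_{m<n}\big(|b(m,0,0)|+|\sigma(m,0,0)|+|u_m|\big)\Big).\label{X}
\end{align}
\end{proposition}
\begin{proof}
The equation is an explicit recursion, and
\[
|X_{n+1}-X'_{n+1}|\le(a+L|\xi_n|)\big(|X_n-X'_n|+C|u_n-u_n'|\big).
\]
Every factor $a+L|\xi_n|$ is at least $1$, so \eqref{dX} follows by induction. The proof of \eqref{X} is the same.
\end{proof}

Next we consider the BS$\Delta$E
\begin{equation}\label{BSDE}
\left\{\begin{array}{l}
D_n(Y_n+Z_n\eta_n+\Delta N_n)=D_{n+1}G_{n+1},\quad n\ge0,\\[2pt]
G_n=Y_n+F(n,Y_n,Z_n),\quad n\ge1,\qquad \lim_{n\to\infty}D_n\|G_n\|_{(n)}=0.
\end{array}\right.
\end{equation}
A solution is an adapted real pair $(Y,Z)$ with $\|G_n\|_{(n)}<\infty$ for all $n\ge1$, and the first line stands for
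\begin{equation}\label{proj}
D_nY_n=D_{n+1}\E_nG_{n+1},\qquad D_nZ_n=D_{n+1}\E_n[\eta_nG_{n+1}].
\end{equation}
The variable $Z_0$ never enters $F$, and under (H2.2) below no $Z_n$ does when $\nu=0$. Such components are disregarded.

\begin{remark}
The remainder $\Delta N_n$, which also appears in \cite{CZ}, is needed because an $\F_{n+1}$-measurable variable need not be affine in $\eta_n$. It is not written in \cite{HL2}, but the solutions there are computed by the same formulas \eqref{proj}; see \cite[Proposition 4]{HL2}.
\end{remark}

\begin{enumerate}
\item[(H2.2)] $F(n,y,z)$ is $\F_n$-measurable, and
$|y+F(n,y,z)-y'-F(n,y',z')|\le\mu|y-y'|+\nu|z-z'|$.
\item[(H2.3)] $\sum_{n\ge1}D_n\|F(n,0,0)\|_{(n)}<\infty$.
\end{enumerate}

\begin{theorem}\label{backward}
Under (H2.2) and (H2.3), equation \eqref{BSDE} has a unique solution. If $(Y',Z')$ corresponds to another such driver $F'$, then for $n\ge1$
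\begin{equation}\label{stab}
D_n\big\|\,\mu|Y_n-Y_n'|+\nu|Z_n-Z_n'|\,\big\|_{(n)}\le\sum_{j>n}D_j\|(F-F')(j,Y_j',Z_j')\|_{(j)}.
\end{equation}
If $y+F(n,y,z)=\mu_ny+\nu_nz+\phi_n$, and $K\in\mathcal K$ has the coefficients $\mu_n,\nu_n$, then
\begin{equation}\label{linear}
\E Y_0=\sum_{n\ge1}D_n\E[K_n\phi_n].
\end{equation}
\end{theorem}
\begin{proof}
Let $n\ge1$ and $\|\zeta\|_{(n+1)}<\infty$. Then $\zeta$ and $\nu\eta_n\zeta$ are integrable. Taking $\mu\sgn\E_n\zeta$ and $\nu\sgn\E_n[\nu\eta_n\zeta]$ as the coefficients of the last factor of $K_{n+1}$, we get
\begin{equation}\label{step}
\big\|\,\mu|\E_n\zeta|+|\E_n[\nu\eta_n\zeta]|\,\big\|_{(n)}\le\|\zeta\|_{(n+1)}.
\end{equation}

\textbf{Existence.} Set $G^N_n=0$ for $n>N$, and define $Y^N_n,Z^N_n,G_n^N$ for $n\le N$ by backward recursion. By (H2.2) and \eqref{step},
\[
D_n\|G^N_n\|_{(n)}\le D_{n+1}\|G^N_{n+1}\|_{(n+1)}+D_n\|F(n,0,0)\|_{(n)}.
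\]
Hence $D_n\|G^N_n\|_{(n)}\le\tau_n:=\sum_{j\ge n}D_j\|F(j,0,0)\|_{(j)}$. In the same way, for $n\le N<N'$,
\[
D_n\|G^{N'}_n-G^N_n\|_{(n)}\le D_{N+1}\|G^{N'}_{N+1}\|_{(N+1)}\le\tau_{N+1}.
\]
So $G^N_n$ converges to some $G_n$ with $D_n\|G_n\|_{(n)}\le\tau_n\to0$. By \eqref{step} and (H2.2) we can pass to the limit in the equation.

\textbf{Stability and uniqueness.} Again by \eqref{step},
\[
D_n\|G_n-G'_n\|_{(n)}\le D_{n+1}\|G_{n+1}-G'_{n+1}\|_{(n+1)}+D_n\|(F-F')(n,Y'_n,Z'_n)\|_{(n)}.
\]
Iterate from $n+1$, use the terminal condition, and apply \eqref{step} once more. This gives \eqref{stab}. For $F'=F$ the iteration gives $G=G'$, hence uniqueness.

In the linear case \eqref{proj} gives $D_n\E[K_nG_n]=D_n\E[K_n\phi_n]+D_{n+1}\E[K_{n+1}G_{n+1}]$ and $\E Y_0=D_1\E G_1$. Summation yields \eqref{linear}.
\end{proof}

\section{The growth rate for $H>1/2$}
In this section $H>\frac12$ and $\alpha=H(2H-1)$. For $\psi\in L^2(0,1)$, put
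\begin{align*}
Q(\psi)&=\alpha\int_0^1\!\!\int_0^1\psi(s)\psi(t)|s-t|^{2H-2}\,ds\,dt,\\
(T\psi)(s)&=\Big(\frac{\alpha}{\mathrm B(2-2H,h)}\Big)^{1/2}s^{-h}\int_s^1\psi(t)\,t^h(t-s)^{h-1}\,dt,
\end{align*}
where $\mathrm B$ is the beta function. There is a Brownian motion $W$ with the same filtration as $B^H$ such that $\int_0^1\psi\,dB^H=\int_0^1T\psi\,dW$, and this integral has variance $Q(\psi)$ \cite[Section 5.1]{Nu}. The kernel of $Q$ is weakly singular and so defines a compact operator. Therefore
\begin{equation}\label{compact}
\psi_n\to0\ \text{weakly in }L^2(0,1)\quad\Longrightarrow\quad Q(\psi_n)\to0.
\end{equation}

For $g\ge0$, define
\[
\ell(g)=\log\E\big[|\mu+\nu\eta_0|e^{g\eta_0}\big]=\frac{g^2}2+\log\E|\mu+\nu g+\nu\eta_0|.
\]
The function $\E|x+y\eta_0|$ is even and convex in each variable, hence nondecreasing in $|x|$ and in $|y|$. It follows that
\begin{gather}
\log\mu+g^2/2\le\ell(g)\le C+g^2,\qquad g\le\ell'(g)\le g+\nu/\mu,\label{ell}\\
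\E\big[|\mu'+\nu'\eta_0|e^{g'\eta_0}\big]\le e^{\ell(g)}\qquad\text{if }|\mu'|\le\mu,\ |\nu'|\le\nu,\ |g'|\le g.\label{mono}
\end{gather}
The critical rate is
\begin{equation}\label{lc}
\lambda_c=\log L+H-\frac32+\Lambda,\qquad \Lambda=\inf_\psi\mathcal I(\psi),\qquad \mathcal I(\psi)=\int_0^1\big(\ell(T\psi)-\log\psi\big)\,ds,
\end{equation}
where $\psi$ ranges over the bounded, a.e.\ positive functions on $(0,1)$. Since the kernel of $Q$ is at least $\alpha$,
\begin{equation}\label{coercive}
\mathcal I(\psi)\ge\log\mu+\frac\alpha2\Big(\int\psi\Big)^2-\log\int\psi .
\end{equation}
Also $\mathcal I(1)<\infty$, so $\lambda_c$ is finite.

We need three lemmas. The first is not new: see \cite{MRS} for the Cholesky factor of fractional noise and \cite{Be} for covariances of this convex type. A proof is included for completeness.

\begin{lemma}\label{positive}
$\beta(j,i)\ge0$ for all $i,j$.
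\end{lemma}
\begin{proof}
Let $c_r=\rho(r-1)-2\rho(r)+\rho(r+1)$. The formula $\rho(i)=\alpha\int_{-1}^1(1-|t|)(i+t)^{2H-2}dt$, $i\ge1$, gives $c_r\ge0$ for $r\ge2$. Also $2c_1=7-4\cdot2^{2H}+3^{2H}$ decreases on $H\in[\frac12,1]$ and vanishes at $H=1$, so $c_1\ge0$. Since $\rho(i)\to0$, we have $\rho(i-j)=\sum_{r\ge1}c_r(r-|i-j|)^+$. Here $(r-|i-j|)^+$ counts the integer intervals with $r$ elements containing $i$ and $j$. Thus the covariance matrix of $(\xi_0,\dots,\xi_n)$ is a nonnegative combination of matrices $\mathbf 1_I\mathbf 1_I^\top$, where $I$ is an interval.

This form is preserved by conditioning on the first coordinate. Indeed, let $w_e$ be the weight of $[0,e]$ and $\bar w=\sum_ew_e$. The intervals not containing $0$ are unaffected. For $0<i\le j$, the others contribute to the conditional covariance
\[
\sum_{e\ge j}w_e-\frac1{\bar w}\sum_{e\ge i}w_e\sum_{e\ge j}w_e=\frac1{\bar w}\sum_{e'<e}w_{e'}w_e\mathbf 1_{(e',e]}(i)\mathbf 1_{(e',e]}(j).
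\]
By induction, $\beta_i\,\beta(j,i)=\operatorname{Cov}(\xi_j,\xi_i|\F_i)\ge0$.
\end{proof}

Call a function an $n$-step function if it is constant on each cell $[j/n,(j+1)/n)$. For $\psi\in L^2(0,1)$, let $\psi^{(n)}$ be the $n$-step function of its cell averages, and put
\begin{equation}\label{theta}
\theta_j=n^{-h}\psi^{(n)}(j/n),\qquad g_i=\sum_{j<n}\theta_j\beta(j,i),\qquad\text{so that}\quad\sum_{j<n}\theta_j\xi_j=\sum_{i<n}g_i\eta_i .
\end{equation}
Let $T_n\psi$ be the $n$-step function with values $g_0,\dots,g_{n-1}$. By self-similarity,
\begin{equation}\label{iso}
\int_0^1(T_n\psi)^2=\frac1n\operatorname{Var}\Big(\sum_{j<n}\theta_j\xi_j\Big)=Q(\psi^{(n)}).
\end{equation}
We use one fact from prediction theory. The sequence $\beta_i$ decreases to a limit $\beta_\infty>0$, and by Chigansky and Kleptsyna \cite[Theorem 1.4]{CK},
\begin{equation}\label{pred}
\beta_i^2-\beta_\infty^2\sim\beta_\infty^2h^2/i,\qquad i\to\infty.
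\end{equation}

\begin{lemma}\label{Tn}
If $0\le\psi\in L^2(0,1)$, then $T_n\psi\to T\psi$ in $L^2(0,1)$.
\end{lemma}
\begin{proof}
By self-similarity, $n^{-1}\sum_{i<m}g_i^2$ is the variance of the projection of $\int\psi^{(n)}dB^H$ on the span of $\{B^H(i/n):i\le m\}$. For $m=\lfloor nt\rfloor$ these spans lie in the closed span of $\{B^H(s):s\le t\}$ and approximate each of its elements. So the projections converge strongly, and
\begin{equation}\label{energy}
\int_0^{\lfloor nt\rfloor/n}(T_n\psi)^2\to\int_0^t(T\psi)^2,\qquad 0\le t\le1.
\end{equation}

We next prove relative compactness. Let $S$ be the isometry $\xi_j\mapsto\xi_{j+1}$ of the linear span of the noise, and let $\Xi=\sum_j\theta_j\xi_j$. Then $\|\Xi\|_2^2\le Cn$ and $g_i=\E[\Xi\eta_i]$ for all $i\ge0$. For $1\le l\le n$,
\[
g_{i+l}-g_i=\E\big[\Xi(\eta_{i+l}-S^l\eta_i)\big]+\E\big[(\Xi-S^l\Xi)S^l\eta_i\big].
\]
The variable $\beta_iS^l\eta_i-\xi_{i+l}$ is $\F_{i+l}$-measurable, so $\E[\eta_{i+l}S^l\eta_i]=\beta_{i+l}/\beta_i$. By \eqref{pred}, for $m\ge1$,
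\[
\sum_{i\ge m}\|\eta_{i+l}-S^l\eta_i\|_2^2\le\frac2{\beta_\infty}\sum_{i\ge m}(\beta_i-\beta_{i+l})\le\frac{2l(\beta_m-\beta_\infty)}{\beta_\infty}\le\frac{Cl}m.
\]
Extend all functions by zero to $\R$. The identity \eqref{iso}, applied on $(0,2)$, gives $\|\Xi-S^l\Xi\|_2^2\le Cn\|\psi-\psi(\cdot-l/n)\|_{L^2(\R)}^2$. The $S^l\eta_i$ are orthonormal, so Bessel's inequality yields
\[
\frac1n\sum_{i\ge m}(g_{i+l}-g_i)^2\le\frac{Cl}m+C\|\psi-\psi(\cdot-l/n)\|_{L^2(\R)}^2 .
\]
Take $m=\lfloor\varepsilon n\rfloor$. For a shift between $l/n$ and $(l+1)/n$, the squared $L^2(m/n,\infty)$ increment of an $n$-step function is a convex combination of those for the two grid shifts. Hence the $T_n\psi$ are equicontinuous under translation in $L^2(\varepsilon,\infty)$. By \eqref{energy}, $\limsup_n\int_0^{2\varepsilon}(T_n\psi)^2\to0$ as $\varepsilon\to0$. The Kolmogorov--Riesz theorem now gives relative compactness.

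Any limit point is nonnegative by Lemma \ref{positive}, and its square equals $(T\psi)^2$ by \eqref{energy}. Since $T\psi\ge0$, it equals $T\psi$.
\end{proof}

Let $\Lambda_n$ be the infimum of $\mathcal I_n(\psi)=\int_0^1(\ell(T_n\psi)-\log\psi)$ over positive $n$-step functions.

\begin{lemma}\label{minimizer}
The infimum $\Lambda_n$ is attained. The numbers \eqref{theta} associated with a minimizer satisfy
\begin{equation}\label{foc}
\sum_i\beta(j,i)\ell'(g_i)=\frac1{\theta_j},\qquad \max_j\theta_j\le C_0n^{-h},\qquad\sum_j\theta_j\ge cn^{1-h},
\end{equation}
with $C_0$ independent of $n$. Moreover $\Lambda_n\to\Lambda$, and $\Lambda_n\ge\Lambda$ if $\nu=0$.
\end{lemma}
\begin{proof}
By \eqref{ell} and \eqref{iso}, $\mathcal I_n$ satisfies \eqref{coercive} and $\mathcal I_n(1)\le C$. So a minimizer $\psi_n$ exists and $c\le\int\psi_n\le C$. This is the last part of \eqref{foc}. The first part is the first order condition for $\sum_i\ell(g_i)-\sum_j\log\theta_j$. By Lemma \ref{positive}, \eqref{ell}, and the bound $\rho(i)\ge\alpha n^{2H-2}$ for $|i|<n$,
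\[
\frac1{\theta_j}\ge\sum_i\beta(j,i)g_i=\sum_{i<n}\rho(j-i)\theta_i\ge cn^{h},
\]
which is the second part.

If $\psi$ is bounded and positive, then $T_n\psi^{(n)}=T_n\psi\to T\psi$, and $\int\log\psi^{(n)}\ge\int\log\psi$ by Jensen's inequality. By \eqref{ell}, $g\mapsto\int\ell(g)$ is continuous on the nonnegative functions in $L^2$. Hence $\limsup\Lambda_n\le\Lambda$.

Conversely, take a subsequence along which $\Lambda_n$ tends to its lower limit and $\psi_n\to\psi$ weakly, with $0\le\psi\le C_0$. By \eqref{iso} and \eqref{compact}, $T_n\psi_n-T_n\psi\to0$ in $L^2$, so $T_n\psi_n\to T\psi$ by Lemma \ref{Tn}. On $\{0\le\psi\le C_0\}$ the functional $-\int\log\psi$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Thus $\psi>0$ a.e.\ and $\liminf\Lambda_n\ge\mathcal I(\psi)\ge\Lambda$.

If $\nu=0$, then $\ell(g)=g^2/2+\log\mu$, and $\mathcal I_n=\mathcal I$ on $n$-step functions by \eqref{iso}.
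\end{proof}

For the counterexample we also need a particular minorant of $M_n$. Let $w(s)=s\tanh s$, so that $0\le w(s)\le|s|$, and put
\begin{equation}\label{mn}
m_n=\E\Big[\prod_{i=1}^{n-1}|\mu+\nu\eta_i|\prod_{j=0}^{n-1}w(a+L\xi_j)\Big]\le M_n.
\end{equation}

\begin{theorem}\label{growth}
Let $H>\frac12$. Then
\[
\lim_{n\to\infty}\frac1n\log\frac{m_n}{(n!)^h}=\lim_{n\to\infty}\frac1n\log\frac{M_n}{(n!)^h}=\lambda_c .
\]
If $\nu=0$, then $m_n\ge(n!)^he^{\lambda_cn}$ for all large $n$.
\end{theorem}
\begin{proof}
Take $\theta,g$ from Lemma \ref{minimizer}, and set
\[
V_n=n\log L-n+\sum_{i<n}\ell(g_i)-\sum_{j<n}\log\theta_j=hn\log n+n(\log L-1+\Lambda_n).
\]
By Stirling's formula, $V_n=h\log n!+n(\lambda_c+\Lambda_n-\Lambda)+O(\log n)$. By Lemma \ref{minimizer} it suffices to prove, for large $n$,
\begin{equation}\label{sandwich}
\log M_n\le V_n+o(n),\qquad \log m_n\ge V_n+cn^{1-h}.
\end{equation}

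\textbf{Upper bound.} Let $\Sigma=\sum_j\theta_j|\xi_j|$. The inequality $y\le e^{y-1}$ with $y=\theta_j(a/L+|\xi_j|)$, together with $\sum_j\theta_j\le C_0n^{1-h}$, gives
\begin{equation}\label{tangent}
\Pi_n\le L^ne^{-n+Cn^{1-h}}\Big(\prod_j\theta_j\Big)^{-1}e^{\Sigma}.
\end{equation}
Fix $\delta>0$ and an integer $N$. For $n\ge N$, split $\{0,\dots,n-1\}$ into $N$ intervals of length at most $2n/N$. A bar will denote the average over the interval containing $j$. Choosing $\epsilon_j=\pm1$ to be the sign of $\bar\xi_j$, we find
\[
\Sigma\le\max_\epsilon\sum_j\epsilon_j\theta_j\xi_j+R,\qquad R=2C_0n^{-h}\sum_j|\xi_j-\bar\xi_j|,
\]
where $\epsilon$ runs over the $2^N$ sign sequences that are constant on each interval. By Lemma \ref{positive}, the coefficient of $\eta_i$ in $\sum_j\epsilon_j\theta_j\xi_j$ has modulus at most $g_i$. So \eqref{mono} and successive conditioning give, for all $K\in\mathcal K$,
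\begin{equation}\label{main}
\E\big[|K_n|e^\Sigma;\,R\le\delta n\big]\le\mu^{-1}2^Ne^{\delta n}\exp\sum_i\ell(g_i).
\end{equation}

Next, $\E R\le4C_0n^{1-h}$ and $R=2C_0n^{-h}\max_{|e_j|\le1}\sum_j(e_j-\bar e_j)\xi_j$. By \eqref{iso}, each of these linear forms has variance at most $4C_0^2n\omega_N$, where
\[
\omega_N=\sup\Big\{Q(\phi):\ |\phi|\le2,\ \sup_t\Big|\int_0^t\phi\Big|\le\frac4N\Big\}.
\]
By \eqref{compact}, $\omega_N\to0$. H\"older's inequality, Proposition \ref{rough}, \eqref{expS} and \eqref{conc} give, for large $n$,
\[
\E\big[|K_n|e^\Sigma;\,R>\delta n\big]\le\|K_n\|_2\|e^\Sigma\|_4\,P(R>\delta n)^{1/4}\le C^n\exp\Big(-\frac{\delta^2n}{128C_0^2\omega_N}\Big),
\]
where $C$ does not depend on $K$, $N$ or $\delta$. Choose $N$ so large that the right side is at most $\mu^n$, and hence at most $\exp\sum_i\ell(g_i)$. With \eqref{tangent} and \eqref{main}, this gives $\log M_n\le V_n+\delta n+o(n)$. Since $\delta$ is arbitrary, the first part of \eqref{sandwich} follows.

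\textbf{Lower bound.} Define a probability measure by
\[
d\tilde P=\prod_{i<n}e^{-\ell(g_i)}|\mu+\nu\eta_i|e^{g_i\eta_i}\,dP.
\]
Under $\tilde P$ the $\eta_i$, $i<n$, are independent with means $\ell'(g_i)$. If $\varphi$ is the standard Gaussian density, then $\eta_i-g_i$ has density
\[
\frac{|\mu+\nu g_i+\nu t|}{\E|\mu+\nu g_i+\nu\eta_0|}\,\varphi(t)\le\Big(1+\frac\nu\mu|t|\Big)\varphi(t).
\]
By \eqref{foc}, $\tilde\E\xi_j=1/\theta_j$, so $\tilde\E\sum_ig_i\eta_i=\tilde\E\sum_j\theta_j\xi_j=n$. Jensen's inequality gives
\begin{equation}\label{jensen}
\log m_n\ge\sum_i\ell(g_i)-n-\tilde\E\log|\mu+\nu\eta_0|+\sum_j\tilde\E\log w(a+L\xi_j).
\end{equation}
Since $g_0\le\sum_j\theta_j\le C_0n$, we have $\tilde\E\log|\mu+\nu\eta_0|\le C\log n$.

Write $a+L\xi_j=r_j+\zeta_j$ with $r_j=a+L/\theta_j\ge1$, so that $\tilde\E\zeta_j=0$. We have $\tilde\E\zeta_j^4\le C$ because $\sum_i\beta(j,i)^2=1$. The density of $\zeta_j$ is at most $C$ because $\beta_j\ge\beta_\infty$. On the event $\{|\zeta_j|\le r_j/2\}$,
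\[
\log w(r_j+\zeta_j)\ge\log r_j+\zeta_j/r_j-(\zeta_j^2+C)/r_j^2.
\]
The complement has probability at most $Cr_j^{-4}$. The negative part of $\log w$ lies in $L^2(\R)$, so the negative part of $\log w(r_j+\zeta_j)$ is bounded in $L^2(\tilde P)$. Applying the Cauchy--Schwarz inequality on the complement, we obtain
\[
\tilde\E\log w(r_j+\zeta_j)\ge\log r_j-Cr_j^{-2}\ge\log L-\log\theta_j+c\theta_j-C\theta_j^2 .
\]
By \eqref{foc}, $\sum_j\theta_j\ge cn^{1-h}$ and $\sum_j\theta_j^2\le Cn^{1-2h}$. Substitution in \eqref{jensen} proves the second part of \eqref{sandwich}.
\end{proof}

\begin{remark}\label{value}
If $\nu=0$, optimizing \eqref{lc} over multiples of $\psi$ gives
\[
\lambda_c=\log(\mu L)+H-1+\kappa_H,\qquad\kappa_H=\frac12\log\inf\Big\{Q(\psi):\int_0^1\log\psi=0\Big\}.
\]
The choice $\psi=1$ shows $\kappa_H\le0$. For $\phi(t)=(t(1-t))^{-h}$, the integral $\int_0^1|s-t|^{2H-2}\phi(t)dt$ equals $\Gamma(h)\Gamma(1-h)$ for all $s\in(0,1)$; see \cite{NVV}. The Cauchy--Schwarz inequality for $Q$, applied to $\psi$ and $\phi$, and the bound $\int\psi\ge1$ then give
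\[
\frac12\log\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)}\le\kappa_H\le0.
\]
For example, $-0.0085\le\kappa_{3/4}\le0$.
\end{remark}

\section{A stochastic maximum principle}
We return to $H\in(0,1)$ and to the problem \eqref{state}--\eqref{cost}. Let $U\subset\R^{d'}$ be nonempty and convex. In addition to (H2.1), we assume the following.
\begin{enumerate}
\item[(H4.1)] The real function $f(n,x,y,z,u)$ is $\F_n$-measurable and $C^1$ in $(x,y,z,u)$. Moreover $|1+f_y|\le\mu$, $|f_z|\le\nu$, $f_x$ is uniformly bounded, and $f_u$ is uniformly bounded when $u$ stays in a bounded set.
\end{enumerate}
Denote by $\mathbb U$ the set of adapted $U$-valued processes $u$ whose state satisfies
\[
\sum_{n\ge1}D_n\|f(n,X_n,0,0,u_n)\|_{(n)}<\infty.
\]
For $u\in\mathbb U$, equation \eqref{cost} is \eqref{BSDE} with $F(n,y,z)=f(n,X_n,y,z,u_n)$. So $J(u)=\E Y_0$ is well defined by Theorem \ref{backward}.

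Fix $u^*\in\mathbb U$ with corresponding processes $(X^*,Y^*,Z^*)$. A star denotes evaluation along them. Define
\begin{equation}\label{k}
k_0=0,\qquad k_1=1,\qquad k_{n+1}=k_n\big(1+f_y^*(n)+f_z^*(n)\eta_n\big),\quad n\ge1,
\end{equation}
so that $(k_n)_{n\ge1}\in\mathcal K$. The Hamiltonian is
\[
\Ha(n,x,y,z,u,p,q,k)=\langle b(n,x,u),p\rangle+\langle\sigma(n,x,u),\hat\xi_np+\beta_nq\rangle+kf(n,x,y,z,u).
\]
The adjoint equation, understood as in \eqref{proj}, and its terminal condition are
\begin{gather}
D_n(p_n+q_n\eta_n+\Delta N'_n)=D_{n+1}P_{n+1},\qquad P_n=p_n+\Ha_x^*(n),\label{adj}\\
\E[\Pi_n|P_n|]<\infty\ \ (n\ge1),\qquad\lim_{n\to\infty}D_n\E[\Pi_n|P_n|]=0.\label{trans}
\end{gather}
Our condition on the discount is
\begin{equation}\label{D}
\sum_{n\ge1}D_nM_n<\infty.
\end{equation}
Let $A_n=I+b_x^*(n)+\sigma_x^*(n)\xi_n$, and let $\Phi_{n,j}=A_{j-1}\cdots A_n$, with $\Phi_{n,n}=I$. The next formula is a stochastic version of the one used for deterministic problems with dominating discount \cite{AV}.

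\begin{lemma}\label{adjoint}
Under (H2.1), (H4.1) and \eqref{D}, the problem \eqref{adj}--\eqref{trans} has a unique solution. It is determined by
\begin{equation}\label{series}
D_nP_n=\sum_{j\ge n}D_j\E_n\big[k_j\Phi_{n,j}^\top f_x^*(j)\big],\qquad n\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Since $|\eta_n|$ is at most a multiple of $\Pi_{n+1}$, the conditional expectations defining $p_n,q_n$ exist under \eqref{trans}. They satisfy
\begin{equation}\label{pq}
D_np_n=D_{n+1}\E_nP_{n+1},\qquad D_n(\hat\xi_np_n+\beta_nq_n)=D_{n+1}\E_n[\xi_nP_{n+1}].
\end{equation}
So \eqref{adj} is equivalent to the recursion
\[
D_nP_n=D_{n+1}\E_n[A_n^\top P_{n+1}]+D_nk_nf_x^*(n),\qquad n\ge1.
\]
Because $\Pi_n|\Phi_{n,j}|\le\Pi_j$, the series \eqref{series} converges absolutely and $D_n\E[\Pi_n|P_n|]\le C\sum_{j\ge n}D_jM_j$. It therefore satisfies the recursion and \eqref{trans}. For the difference $\tilde P$ of two solutions, the recursion shows that $D_n\E[\Pi_n|\tilde P_n|]$ is nondecreasing. It tends to $0$, so $\tilde P=0$.
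\end{proof}

We can now state the main result.

\begin{theorem}\label{SMP}
Let (H2.1) and (H4.1) hold. Suppose that
\begin{equation}\label{rates}
H\le\tfrac12\ \text{ and }\ \lambda(D)>\lambda_+,\qquad\text{or}\qquad H>\tfrac12\ \text{ and }\ \lambda(D)>\lambda_c,
\end{equation}
or, more generally, that \eqref{D} holds. Let $u^*\in\mathbb U$ be optimal, and let $(p,q,k)$ solve \eqref{k}--\eqref{trans}. Then, a.s., for all $n\ge0$ and $v\in U$,
\begin{equation}\label{nec}
\big\langle b_u^*(n)^\top p_n+\sigma_u^*(n)^\top(\hat\xi_np_n+\beta_nq_n)+k_nf_u^*(n),\ v-u_n^*\big\rangle\ge0.
\end{equation}
It is enough that $u^*$ be optimal among the controls that differ from it at a single time and by a bounded amount.
\end{theorem}
\begin{proof}
By Proposition \ref{rough} and Theorem \ref{growth}, \eqref{rates} makes $D_nM_n$ decay exponentially, so \eqref{D} holds.

Fix $m\ge0$, $v\in U$, and an event $E\in\F_m$ on which $u_m^*$ is bounded. Put $v_m=\mathbf 1_E(v-u_m^*)$ and $v_n=0$ for $n\ne m$. For $\varepsilon\in(0,1)$ let $u^\varepsilon=u^*+\varepsilon v_\cdot$. By \eqref{dX} and (H4.1), for all $n,y,z$,
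\[
|X_n^\varepsilon-X_n^*|+|f(n,X^\varepsilon_n,y,z,u_n^\varepsilon)-f(n,X^*_n,y,z,u_n^*)|\le C\varepsilon\Pi_n.
\]
So $u^\varepsilon\in\mathbb U$ by \eqref{D}. By \eqref{stab}, $Y^\varepsilon_n\to Y_n^*$ and $\nu Z_n^\varepsilon\to\nu Z_n^*$ in $L^1$ for each $n\ge1$. By the chain rule, $(X_n^\varepsilon-X_n^*)/\varepsilon\to\hat X_n$ a.s., where $\hat X_n=0$ for $n\le m$ and
\[
\hat X_n=\Phi_{m+1,n}\big(b_u^*(m)+\sigma_u^*(m)\xi_m\big)v_m,\qquad n>m.
\]

Let $f^\varepsilon_x(n),\dots,f_u^\varepsilon(n)$ be the averages of the derivatives of $f$ over the segment from $(X_n^*,Y_n^*,Z_n^*,u_n^*)$ to $(X_n^\varepsilon,Y_n^\varepsilon,Z_n^\varepsilon,u_n^\varepsilon)$. Then $(Y^\varepsilon-Y^*,Z^\varepsilon-Z^*)/\varepsilon$ solves the linear equation of Theorem \ref{backward} with
\[
\mu_n=1+f_y^\varepsilon(n),\qquad\nu_n=f_z^\varepsilon(n),\qquad\phi_n^\varepsilon=\Big\langle f_x^\varepsilon(n),\frac{X_n^\varepsilon-X_n^*}\varepsilon\Big\rangle+\langle f_u^\varepsilon(n),v_n\rangle.
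\]
If $K^\varepsilon\in\mathcal K$ is the corresponding product, \eqref{linear} gives
\[
\frac{J(u^\varepsilon)-J(u^*)}\varepsilon=\sum_{n\ge1}D_n\E[K_n^\varepsilon\phi_n^\varepsilon].
\]
The $n$-th term is bounded by $CD_nM_n$, uniformly in $\varepsilon$. For fixed $n$, the variable $K_n^\varepsilon\phi_n^\varepsilon$ converges in probability by continuity of the derivatives. It is dominated by the integrable variable $C\Pi_n\prod_{i=1}^{n-1}(\mu+\nu|\eta_i|)$. So we may let $\varepsilon\to0$ term by term. Using optimality, then \eqref{series}, then \eqref{pq}, we get
\begin{align*}
0&\le D_m\E\big[k_m\langle f_u^*(m),v_m\rangle\big]+\sum_{n>m}D_n\E\big[k_n\langle f_x^*(n),\hat X_n\rangle\big]\\
&=D_m\E\big[k_m\langle f_u^*(m),v_m\rangle\big]+D_{m+1}\E\langle P_{m+1},\hat X_{m+1}\rangle\\
&=D_m\E\big[\mathbf 1_E\langle\Ha_u^*(m),v-u_m^*\rangle\big].
\end{align*}
Since $E$ is arbitrary, \eqref{nec} holds a.s.\ for this $m$ and $v$. Letting $v$ run over a countable dense subset of $U$ completes the proof.
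\end{proof}

\begin{remark}\label{compare}
Theorem \ref{SMP} contains \cite[Theorem 6]{HL2}, where $D_n=e^{-\lambda n^\gamma}$ and $k$ has the opposite sign. We read the assumptions there as including continuity of the derivatives and Lipschitz continuity in $z$, both of which are used in that proof. The moment assumptions of \cite{HL2} bound the $L^2$ norms of $x_0$, $u_n$, $b(n,0,0)$, $\sigma(n,0,0)$ and $f(n,0,0,0,0)$ by $Ce^{\lambda n^\gamma/2}$. By \eqref{X} and Proposition \ref{rough},
\[
\|f(n,X_n,0,0,u_n)\|_{(n)}\le C^n(n!)^he^{\lambda n^\gamma/2}.
\]
So every control admitted there belongs to $\mathbb U$. Likewise, the solution class for $(Y,Z)$ used there lies in ours. Finally, the controls admitted there are stable under the perturbations used above.
\end{remark}

Under convexity, the condition is also sufficient.

\begin{theorem}\label{verif}
Let (H2.1), (H4.1) and \eqref{D} hold, and let $u^*\in\mathbb U$ satisfy \eqref{nec}. Suppose that $\Ha(n,\cdot,p_n,q_n,k_n)$ is a.s.\ convex in $(x,y,z,u)$ for each $n$. Then $J(u)\ge J(u^*)$ for every $u\in\mathbb U$ such that
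\begin{equation}\label{class}
\sum_{n\ge1}D_n\Big\|\Pi_n\sum_{m<n}|u_m-u_m^*|\Big\|_{(n)}<\infty.
\end{equation}
In particular, $u^*$ is optimal if $U$ is bounded and \eqref{rates} holds.
\end{theorem}
\begin{proof}
Write $\delta$ for the value along $u$ minus the value along $u^*$, with $(p,q,k)$ fixed. Let
\[
S_0=\delta Y_0,\qquad S_n=D_n\big(k_n\delta G_n-\langle P_n,\delta X_n\rangle\big),\quad n\ge1.
\]
By \eqref{series} and \eqref{dX}, $D_n\E[|P_n||\delta X_n|]$ is at most a constant times the $n$-th tail of the series \eqref{class}. Together with the terminal condition in \eqref{BSDE}, this gives $\E|S_n|\to0$. By \eqref{proj}, \eqref{k} and \eqref{pq},
\[
S_n-\E_nS_{n+1}=D_n\big(\delta\Ha(n)-\langle\Ha_x^*(n),\delta X_n\rangle-\Ha_y^*(n)\delta Y_n-\Ha_z^*(n)\delta Z_n\big).
\]
This holds also for $n=0$, since $k_0=0$, $k_1=1$ and $\delta X_0=0$. By convexity the right side is at least $D_n\langle\Ha_u^*(n),\delta u_n\rangle\ge0$. Hence $J(u)-J(u^*)=\E S_0\ge\E S_n\to0$. Under \eqref{rates} we have $\sum_nnD_nM_n<\infty$, which gives \eqref{class} when $U$ is bounded.
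\end{proof}

We finally show that $\lambda_c$ cannot be lowered. Infinite horizon problems without a maximum principle in normal form go back to Halkin \cite{Ha}. In the example below, the failure comes from the growth of the noise product, and the running cost is bounded.

\begin{theorem}\label{sharp}
Suppose that
\begin{equation}\label{fail}
\sum_{n\ge1}D_n\big(\E|\mu+\nu\eta_0|\big)^n<\infty,\qquad\sum_{n\ge1}D_nm_n=\infty,
\end{equation}
with $m_n$ as in \eqref{mn}. Then there is a problem satisfying (H2.1) and (H4.1), with $d=d'=1$ and $U=[0,1]$, with the following properties. Every adapted $U$-valued control is admissible, $u^*=0$ is optimal, and no adapted pair $(p,q)$ satisfies both \eqref{adj} and \eqref{nec}.

If $H>\frac12$, the second condition in \eqref{fail} holds whenever $\lambda(D)<\lambda_c$. In particular, for $H>\frac12$ both conditions hold in each of the following cases:
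\begin{enumerate}
\item[(a)] $D_n=e^{-\lambda n}(n!)^{-h}$ with $\lambda<\lambda_c$;
\item[(b)] $D_n=e^{-\lambda_cn}(n!)^{-h}$ and $\nu=0$;
\item[(c)] $D_n=e^{-\lambda n}$ with any $\lambda>\log\E|\mu+\nu\eta_0|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s_0=0$, $s_{n+1}=a+L\xi_n$, $t_n=\tanh s_n$, and $k_n=\prod_{i=1}^{n-1}(\mu+\nu\eta_i)$ for $n\ge1$, with $k_0=0$. These processes are adapted. Take $x_0=0$ and
\begin{gather*}
x+b(n,x,u)=a(t_n\tanh x+u),\qquad\sigma(n,x,u)=L(t_n\tanh x+u),\\
f(n,x,y,z,u)=(\mu-1)y+\nu z+\sgn(k_n)\,t_n\tanh x.
\end{gather*}
Then (H2.1) and (H4.1) hold, and $k$ is the solution of \eqref{k}. By \eqref{mono} with $g=0$, which does not involve $H$, we have $\|1\|_{(n)}=(\E|\mu+\nu\eta_0|)^{n-1}$. So every adapted $U$-valued control is admissible.

The state equation gives $t_{n+1}X_{n+1}=w(s_{n+1})(t_n\tanh X_n+u_n)$. By induction $t_nX_n\ge0$ for all $n$. By \eqref{linear},
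\[
J(u)=\sum_{n\ge1}D_n\E\big[|k_n|\,t_n\tanh X_n\big]\ge0.
\]
The control $u^*=0$ has $X^*=0$ and $J(u^*)=0$, so it is optimal.

Suppose that $(p,q)$ satisfies \eqref{adj} and \eqref{nec}, and put $\Theta_n=ap_n+L(\hat\xi_np_n+\beta_nq_n)$. Condition \eqref{nec} says that $\Theta_n\ge0$. A direct computation gives $P_n=t_n(\Theta_n+|k_n|)$. So, by \eqref{pq},
\[
D_n\Theta_n=D_{n+1}\E_n[s_{n+1}P_{n+1}]=D_{n+1}\E_n\big[w(s_{n+1})(\Theta_{n+1}+|k_{n+1}|)\big].
\]
All terms are nonnegative and the noise is independent of $\F_0$. Iteration therefore gives $\Theta_0\ge\sum_{n=1}^ND_nm_n$ for every $N$. Hence $\Theta_0=+\infty$ a.s., a contradiction. The last assertions follow from Theorem \ref{growth}.
\end{proof}

\begin{remark}
If $\nu=0$, random coefficients can be avoided. In that case $k_n>0$ for $n\ge1$, and we may take $s_n$ as a second state variable. The coefficients become nonrandom and independent of time. The constants $a,L$ are unchanged, because the gradient of $\tanh s\tanh x$ has norm at most $1$. The $x$-component of the adjoint satisfies the same recursion, and the contradiction remains.
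\end{remark}

\begin{remark}
For $H\le\frac12$, Jensen's inequality gives $m_n\ge ce^{\lambda_-n}$, where
$\lambda_-=\E\log|\mu+\nu\eta_0|+\E\log w(a+L\eta_0)$. So Theorem \ref{sharp} applies to $D_n=e^{-\lambda n}$ when $\log\E|\mu+\nu\eta_0|<\lambda\le\lambda_-$. With $a,\mu,\nu$ fixed, both $\lambda_-$ and $\lambda_+$ equal $\log L+O(1)$ as $L\to\infty$.
\end{remark}

\section{Application}
Consider an investor whose account has the return $r+\sigma_0\xi_n$ in period $n$, where $r\ge0$ and $\sigma_0>0$. At time $n$ the investor chooses a contribution $u_n\in[0,1]$, which is credited at the end of the period. The balance satisfies
\[
X_{n+1}=(1+r+\sigma_0\xi_n)X_n+u_n,\qquad X_0=x_0\in\R.
\]
The investor values the balance and, from time $1$ on, bears a quadratic cost of saving:
\[
J(u)=\E\sum_{n\ge1}D_n\Big(\frac R2u_n^2-X_n\Big),\qquad R>0.
\]
Here $a=1+r$, $L=\sigma_0$, $\mu=1$, $\nu=0$, and $k_n=1$ for $n\ge1$. Assume \eqref{rates}. By \eqref{X}, $|X_n|\le Cn\Pi_n$ for $n\ge1$, so every control is admissible. By Lemma \ref{adjoint}, the adjoint process does not depend on the control, and
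\[
-p_n=\sum_{j>n}\frac{D_j}{D_n}\,\E_n\prod_{i=n+1}^{j-1}(1+r+\sigma_0\xi_i).
\]
Since $\Ha_u=p_n+Rk_nu$ and $\Ha$ is convex, Theorem \ref{verif} shows that
\[
u_0^*=\mathbf 1_{\{p_0<0\}},\qquad u_n^*=\Big(0\vee\frac{-p_n}R\Big)\wedge1,\quad n\ge1,
\]
is optimal. By Theorem \ref{SMP}, every optimal control agrees with it for $n\ge1$.

For $H\le\frac12$ this applies to $D_n=e^{-\lambda n}$ whenever
\[
\lambda>\log(1+r+\sigma_0)+\frac{2\sigma_0^2}{(1+r+\sigma_0)^2}.
\]
For $H>\frac12$, Remark \ref{value} shows that it applies to $D_n=e^{-\lambda n}(n!)^{1/2-H}$ whenever $\lambda>\log\sigma_0+H-1$. For instance, let $r=0.05$ and $\sigma_0=0.2$. One may take $D_n=e^{-0.28n}$ for $H=0.25$, and $D_n=(n!)^{-1/4}$ for $H=0.75$.

\end{document}
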